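\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,float}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\floatstyle{boxed}
\newfloat{algorithm}{t}{lop}
\floatname{algorithm}{Algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\pmo}{\{-1,1\}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}

\begin{document}

\title{Quantum Boosting for DNF beyond Product Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bshouty and Jackson used boosting to learn DNF formulas in polynomial time from quantum examples under the uniform distribution. We show that the input bits need not be anywhere near independent. Suppose that each bit, given the earlier ones, takes either value with at least constant probability (a Santha--Vazirani source), and that the learner has a polynomial-size circuit for these probabilities. The dependence on earlier bits is otherwise arbitrary. Then smooth boosting, with a new quantum weak learner, learns DNF from quantum examples in polynomial time. We deduce a polynomial-time learner for DNF under every \emph{unknown} binary Markov random field of constant order and constant width. This includes bounded-degree Ising models with bounded parameters at any constant temperature. Both results also hold for classical learners with random examples and membership queries, which extends Jackson's theorem. From classical random examples alone, the best known algorithm takes quasi-polynomial time even under the uniform distribution.
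\end{abstract}

\section{Introduction}

\subsection{Boosting and DNF}

A DNF formula is an OR of $s$ terms, each of which is an AND of some of the $n$ input bits and their negations. Whether such formulas can be learned efficiently is one of the oldest questions in learning theory. The learner sees points $x$ drawn from a distribution $\D$, labeled by an unknown formula~$f$, and has to find a hypothesis $h$ with
\[
\Pr_{x\sim\D}[h(x)\neq f(x)]\leq\eps.
\]
For arbitrary $\D$ and $s=\poly(n)$, this can be done in time $2^{\tilde O(n^{1/3})}$~\cite{KS04}. For uniform $\D$ the best known time is $n^{O(\log(s/\eps))}$~\cite{Ver90}, and statistical query algorithms provably need superpolynomial time~\cite{BFJ94}.

Jackson~\cite{Jac97} obtained polynomial time under the uniform distribution by also allowing \emph{membership queries}, where the learner asks for $f(x)$ at points of its choice. His algorithm has three parts. First, under every reweighting of the inputs, a DNF formula is noticeably correlated with some parity. Second, if the weights are bounded, such a parity can be found by Fourier analysis. Third, a booster that only uses bounded weights combines these parities into an accurate hypothesis. The second part relies on the independence of the input bits. It carries over to product distributions, but real data is rarely of that form.

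\subsection{Quantum boosting}

Arunachalam and Maity~\cite{AM20} and Izdebski and de Wolf~\cite{IW20} studied how to boost a weak learner that takes \emph{quantum examples}
\begin{equation}\label{eq:qexample}
\sum_x\sqrt{\D(x)}\,\ket{x,f(x)}.
\end{equation}
The latter paper observed that Servedio's SmoothBoost~\cite{Ser03} fits this setting well. Its weights lie in $[0,1]$ and have a large average, so one controlled rotation moves them into the amplitudes of a state, and no normalizing constant has to be computed. The speed-ups in these papers and in the later~\cite{ACNW25} are polynomial. Among the questions left open in~\cite{IW20} is where quantum smooth boosting can be usefully applied.

Much larger gains seem possible when the examples arrive as quantum states, instead of being built from a classical sample. The standard illustration is again DNF: Bshouty and Jackson~\cite{BJ99} showed that uniform quantum examples can replace Jackson's membership queries. This was extended to product distributions with bounded biases in~\cite{KRS19}. However, nearly all known advantages of quantum examples are tied to such distributions (see~\cite[Question~16]{AA23}). It is natural to ask whether the advantage for DNF survives strong correlations in the data.

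\subsection{Our results}

We show that it does. Any distribution can be generated bit by bit:
\[
\D(x)=\prod_{i=1}^n p_i(x_i\mid x_1,\ldots,x_{i-1}).
\]
It is a \emph{Santha--Vazirani source}~\cite{SV86} if all these next-bit probabilities lie in $[\beta,1-\beta]$. We assume this, and we assume that the learner has a circuit that computes the $p_i$. Nothing else is required of the circuit. It could describe a Bayesian network on any directed acyclic graph, an autoregressive neural network, or a noisy cryptographic computation. Our main result (Theorem~\ref{th:main}) is that $s$-term DNF can then be learned, with constant success probability, from
\begin{equation}\label{eq:introbound}
(s/\eps)^{O(\log(1/\beta)/\beta)}
\end{equation}
quantum examples. The time is polynomial in this number, in $n$, and in the size of the circuit. For constant $\beta$ this is polynomial time. The hypothesis is a classical circuit, though not a DNF.

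The algorithm tolerates random classification noise of known rate. It also works when the data comes from an unknown distribution that is pointwise at most polynomially larger than the given source (Theorem~\ref{th:variants}). A classical version with membership queries runs in polynomial time too (Theorem~\ref{th:mq}).

For the usual graphical models, the learner does not have to be told the distribution. We obtain polynomial-time learners for DNF, from quantum examples or with membership queries, under:
\begin{itemize}
\item every unknown Bayesian network with known variable order, constant in-degree, and conditional probabilities bounded away from 0 and 1 by a constant (Theorem~\ref{th:bn});
\item every unknown binary Markov random field of constant order and constant width (Theorem~\ref{th:mrf}).
\end{itemize}
The second result makes no assumption of correlation decay or rapid mixing. It covers low-temperature Ising models on expanders, including families for which approximate counting is NP-hard~\cite{SS12}.

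The proofs rest on three ideas.
\begin{itemize}
\item \emph{Divide each term by its probability.} The usual analysis expands the indicator of a term in an orthonormal basis, which works poorly for correlated bits. But an OR only cares whether its inputs are zero or positive. So we may divide each literal by the probability that it holds given the earlier bits. A rescaled term with $k$ literals is a sum of only $2^k$ products of martingale differences. These products are our base classifiers.
\item \emph{Measure the example from the last bit to the first.} The base classifiers are not orthogonal, but they satisfy a Bessel inequality one coordinate at a time. This gives a measurement of a single quantum example that outputs each base classifier with probability at least half its squared correlation with the reweighted labels. It takes the place of Fourier sampling.
\item \emph{Condition on a noisy copy.} The next-bit probabilities of a Markov random field can be hard to compute. They become easy once we condition on a copy of the example with a small constant rate of noise, and the learner can make that copy itself.
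\end{itemize}

\subsection{Related work}

The overall plan of our algorithm is that of~\cite{Jac97,BJ99}, and we put the boosting weights into the amplitudes as in~\cite{IW20}. We do not improve the cost of boosting a general weak learner. What is new is the family of base classifiers, the way to search it, and the reduction for Markov random fields.

The closest earlier work is by Heidari and Khardon~\cite{HK25}. They attach to any Bayesian network an orthonormal basis of products of martingale differences, and they extend the Goldreich--Levin and Kushilevitz--Mansour search~\cite{GL89,KM93} to this basis. Our classical search follows the same pattern. They learn DNF with membership queries under ``difference-bounded'' \emph{tree} networks, and they show that without such restrictions a single term can have exponentially large spectral norm. Rescaling the terms avoids that obstacle. To our knowledge, no polynomial-time DNF learner was known for general Bayesian networks or for low-temperature Ising models, in either of our two access models.

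Awasthi, Feldman and Kanade~\cite{AFK13} use local membership queries to learn logarithmic-depth decision trees under all distributions with a Lipschitz log-density, without knowing the distribution. Their result for DNF is for the uniform distribution. Learning from classical random examples under Markov random fields was studied in~\cite{KM15}. More recent work learns juntas when the external field is randomly perturbed~\cite{CK25}, and constant-depth circuits in quasi-polynomial time under spatial mixing assumptions~\cite{CGMV26}. Alman et al.~\cite{ANPS25} give a quasi-polynomial-time query algorithm, under any distribution, for DNF whose terms all have the same length. On the quantum side, Arunachalam et al.~\cite{ADGO25} use boosting to learn depth-3 circuits in quasi-polynomial time from uniform quantum examples.

Several ingredients come from elsewhere. Dividing by a product of conditional probabilities is the inverse probability weighting of survey sampling and causal inference~\cite{HT52,RHB00}. The one-sided relation between a DNF and its terms is also central in~\cite{KST09,Fel12}. Making a spin system tractable by a random external field is familiar from the field dynamics~\cite{CFYZ21} and from localization schemes~\cite{CE22}.

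\section{Preliminaries}

\subsection{DNF formulas and sources}

Bits take values in $\pmo$. A \emph{pattern} is a string $\sigma\in\{-1,1,*\}^n$, and $|\sigma|$ is the number of its entries other than~$*$. We write $\sigma\preceq\tau$ if $\sigma$ is obtained from $\tau$ by changing some entries (possibly none) to~$*$. A term is given by a pattern $\tau$, and $x$ \emph{satisfies} it if $x_i=\tau_i$ whenever $\tau_i\neq *$. We write $\one_\tau(x)\in\{0,1\}$ for the indicator of this event. An $s$-term DNF is a function $f:\pmo^n\to\pmo$ that equals 1 exactly when one of at most $s$ given terms is satisfied. The learner knows~$s$. Throughout, $\eps,\delta\in(0,1/2]$.

For Section~\ref{sec:unknown} we need examples that may carry some side information~$z$. The reader can take $z$ to be empty until then. We abbreviate $x_{<i}=(x_1,\ldots,x_{i-1})$, and similarly $x_{\leq i}$.

\begin{definition}\label{def:source}
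Let $\beta\in(0,1/2]$. A distribution $\D$ on pairs $(z,x)\in\pmo^m\times\pmo^n$ is a \emph{$\beta$-source} if
\[
\D(z,x)=\mu(z)\prod_{i=1}^n p_i(x_i\mid z,x_{<i}),
\]
where $\mu$ is any distribution and all the conditional probabilities $p_i(b\mid z,x_{<i})$ lie in $[\beta,1-\beta]$. A \emph{predictor} for $\D$ is a classical circuit that outputs $p_i(1\mid z,x_{<i})$ on input $(i,z,x_{<i})$. We use $P\geq n+m$ as a bound on its size.
\end{definition}

The learner knows $\beta$ and the predictor, but not $\mu$. The target $f$ depends only on $x$, while a hypothesis may also use~$z$. Its \emph{error} is $\Pr_{(z,x)\sim\D}[h(z,x)\neq f(x)]$. For a function $G(z,x,y)$ of a labeled example we write
\[
\av{G}=\E_{(z,x)\sim\D}\big[G(z,x,f(x))\big].
\]

\subsection{Quantum examples}

A quantum learner receives copies of
\[
\ket{\D,f}=\sum_{z,x}\sqrt{\D(z,x)}\,\ket{z,x,f(x)}.
\]
It gets no unitary that prepares this state, and no membership queries. Measuring a copy gives a classical random example. By Hoeffding's inequality, $O(\log(K/\delta)/\alpha^2)$ such examples suffice to estimate $\av{G}$ within $\alpha$ for each of $K$ given functions $G$ with range $[-1,1]$, except with probability~$\delta$.

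We treat real arithmetic and rotations by computed angles as exact. Carrying them out with inverse-exponential error costs only a polynomial factor.

\subsection{Markov random fields}

\begin{definition}
A \emph{Markov random field} of order $r$ is a distribution on $\pmo^n$ of the form
\[
\M(x)\propto e^{\psi(x)},\qquad \psi(x)=\sum_{A\subseteq[n],\ 1\leq|A|\leq r}\theta_A\prod_{j\in A}x_j.
\]
Its \emph{width} is $\max_i\sum_{A\ni i}|\theta_A|$.
\end{definition}

Ising models are the case $r=2$. An Ising model on a graph of degree $d$, with all $|\theta_A|\leq B$, has width at most $(d+1)B$. Lowering the temperature increases~$B$. Dense graphs are allowed as well, if the couplings are correspondingly weak. Constant order and width is the standard condition under which the distribution itself can be learned:

\begin{theorem}[Klivans and Meka~\cite{KM17}]\label{th:km}
Fix constants $r$ and $\lambda$. There is a classical algorithm that takes samples from an unknown Markov random field $\M$ of order $r$ and width at most $\lambda$, and runs in time $\poly(n,1/\xi,\log(1/\delta))$. With probability at least $1-\delta$ it outputs the coefficients of a Markov random field $\widehat\M$ of order $r$ such that $e^{-\xi}\leq\widehat\M(x)/\M(x)\leq e^{\xi}$ for all~$x$.
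\end{theorem}

\section{SmoothBoost with inverse probability weights}\label{sec:boost}

This section is classical. We define the base classifiers, show that one of them is always a weak hypothesis, and describe the booster. Fix a $\beta$-source $\D$ and an $s$-term DNF~$f$.

For $i\in[n]$ and $b\in\pmo$, let
\[
u_{i,b}(z,x)=\frac{\one[x_i=b]}{p_i(b\mid z,x_{<i})}-1.
\]
This function depends only on $(z,x_{\leq i})$, has mean zero given $(z,x_{<i})$, and has absolute value at most $1/\beta$. The \emph{base classifier} of a pattern $\sigma$ is
\begin{equation}\label{eq:base}
h_\sigma=\prod_{i:\,\sigma_i\neq *}\beta\,u_{i,\sigma_i}.
\end{equation}
It takes values in $[-1,1]$ and can be evaluated with the predictor. The all-$*$ pattern gives the constant function~1.

For any term $\tau$, multiplying out a product gives
\begin{equation}\label{eq:identity}
\sum_{\sigma\preceq\tau}\beta^{-|\sigma|}h_\sigma
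=\prod_{i:\,\tau_i\neq *}(1+u_{i,\tau_i})
=\frac{\one_\tau(x)}{\prod_{i:\,\tau_i\neq *}p_i(\tau_i\mid z,x_{<i})}.
\end{equation}
The denominator can be a very complicated function. All we need is that the right-hand side is 0 where $\tau$ fails and at least~1 where $\tau$ holds. Set
\begin{equation}\label{eq:params}
k=\left\lceil\frac1\beta\ln\frac{16s}{\eps}\right\rceil,
\qquad
\gamma=\frac{\eps}{16s}\left(\frac\beta2\right)^k,
\qquad\text{so that}\qquad
\frac1\gamma=(s/\eps)^{O(\log(1/\beta)/\beta)}.
\end{equation}

\begin{claim}\label{cl:weak}
Let $M(z,x)\in[0,1]$ be any weight function with $\E_\D[M]\geq\eps/2$. Then some pattern $\sigma$ has $|\E_\D[Mfh_\sigma]|\geq\gamma$.
\end{claim}

\begin{proof}
If $|\E[Mf]|\geq\eps/4$, the all-$*$ pattern works. Otherwise
\[
\E\big[M\cdot\one[f=1]\big]=\tfrac12\big(\E[M]+\E[Mf]\big)\geq\eps/8.
\]
Each literal holds with probability at most $1-\beta$ given everything before it. So the terms of $f$ with more than $k$ literals have total probability at most $s(1-\beta)^k\leq\eps/16$. Hence $f$ has a term $\tau$ with $|\tau|\leq k$ and $\E[M\one_\tau]\geq\eps/(16s)$. Since $f=1$ wherever $\tau$ holds, Eq.~\eqref{eq:identity} gives
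\[
\sum_{\sigma\preceq\tau}\beta^{-|\sigma|}\,\E[Mfh_\sigma]\geq\E[M\one_\tau]\geq\frac{\eps}{16s}.
\]
The sum has at most $2^k$ summands, and each coefficient $\beta^{-|\sigma|}$ is at most $\beta^{-k}$. So one of the expectations is at least~$\gamma$.
\end{proof}

Algorithm~\ref{alg:boost} is the booster. It uses the capped exponential weights of SmoothBoost with margin parameter zero, which are also the weights of MadaBoost~\cite{DW00}. It draws fresh examples in each iteration. The only step that is hard to implement is the following one:
\begin{quote}
\textsc{Search}$(G)$: given a circuit for a function $G(z,x,y)\in[-1,1]$, return a nonempty list of patterns. If some $\sigma$ has $|\av{Gh_\sigma}|\geq\gamma$, the list must contain such a~$\sigma$.
\end{quote}

\begin{algorithm}[ht]
\caption{SmoothBoost for DNF}\label{alg:boost}
\begin{algorithmic}[1]
\Require Examples, a predictor, and parameters $\beta,s,\eps$, which determine $\gamma$ by Eq.~\eqref{eq:params}.
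\Ensure Hypothesis $h(z,x)\in\pmo$.
\State $F\gets 0$
\For{$\lfloor 8/\gamma^2\rfloor+1$ iterations}
\State Define $M(z,x,y)=\min\{1,e^{-yF(z,x)}\}$ and $G(z,x,y)=y\,M(z,x,y)$.
\State\label{st:stop} Estimate $\av{M}$ within $\eps/4$. If the estimate is at most $3\eps/4$, \textbf{return} $h=\sign(F)$.
\State $L\gets\textsc{Search}(G)$
\State\label{st:est} Estimate $\av{Gh_\sigma}$ within $\gamma/4$ for every $\sigma\in L$.
\State Choose the $\sigma$ whose estimate is largest in absolute value. Let $a$ be the sign of that estimate.
\State $F\gets F+\frac{\gamma}{2}\,a\,h_\sigma$
\EndFor
\State \textbf{return} $h=\sign(F)$
\end{algorithmic}
\end{algorithm}

\begin{claim}\label{cl:boost}
If all estimates and searches are correct, then Algorithm~\ref{alg:boost} returns in Step~\ref{st:stop} with $\av{M}\leq\eps$, and its hypothesis has error at most~$\eps$.
\end{claim}

\begin{proof}
Let $\Phi(t)=e^{-t}$ for $t\geq0$ and $\Phi(t)=1-t$ for $t<0$. The derivative $\Phi'(t)=-\min\{1,e^{-t}\}$ is 1-Lipschitz, so $\Phi(t+c)\leq\Phi(t)+c\,\Phi'(t)+c^2/2$ for all $t$ and $c$.

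Consider an iteration that does not return. Then $\av{M}\geq\eps/2$. By Claim~\ref{cl:weak}, applied to $M(z,x,f(x))$, the list contains a pattern whose estimate is at least $3\gamma/4$ in absolute value. So the chosen pattern has $a\av{Gh_\sigma}\geq\gamma/2$. The update changes $\av{\Phi(yF)}$ by at most
\[
-\frac\gamma2\,a\av{Gh_\sigma}+\frac{\gamma^2}{8}\leq-\frac{\gamma^2}{8}.
\]
This quantity is initially at most 1 and is never negative. Hence there are at most $8/\gamma^2$ such iterations, and the algorithm returns in Step~\ref{st:stop}. At that point $\av{M}\leq\eps$. Every misclassified example has $yF\leq0$ and therefore $M=1$, so the error is at most $\av{M}$.
\end{proof}

\section{Quantum smooth boosting for DNF}\label{sec:quantum}

Trying all short patterns would implement \textsc{Search} in time about $n^k$. In this section we implement it in polynomial time.

\subsection{Sampling a base classifier from one quantum example}

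In this subsection $f$ can be any Boolean function. Let $e(z,x)=G(z,x,f(x))$. A \emph{suffix} $\pi$ is a string over $\{-1,1,*\}$ indexed by positions $i+1,\ldots,n$. Define $h_\pi$ by Eq.~\eqref{eq:base}, with the product over those positions, and let
\[
e_\pi(z,x_{\leq i})=\E_\D\big[e\,h_\pi\mid z,x_{\leq i}\big].
\]
For the empty suffix this is $e$ itself. For a complete pattern $\sigma$ it is a function of $z$ with mean $\av{Gh_\sigma}$.

We first see what happens when a suffix grows by one symbol.

\begin{claim}\label{cl:step}
Let $\pi$ be a suffix on positions $i+1,\ldots,n$, with $i\geq1$. Fix $w=(z,x_{<i})$, and put $p=p_i(1\mid w)$, $q=1-p$ and $v=e_\pi(w,1)-e_\pi(w,-1)$. Then
\begin{equation}\label{eq:step}
e_{(*,\pi)}(w)=p\,e_\pi(w,1)+q\,e_\pi(w,-1),\qquad
e_{(1,\pi)}(w)=\beta qv,\qquad
e_{(-1,\pi)}(w)=-\beta pv.
\end{equation}
Moreover,
\begin{equation}\label{eq:bessel}
\sum_{c\in\{-1,1,*\}}e_{(c,\pi)}(w)^2\leq\E[e_\pi^2\mid w].
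\end{equation}
\end{claim}

\begin{proof}
The first equation is the tower property of conditional expectation. For $b\in\pmo$ we have $h_{(b,\pi)}=\beta u_{i,b}h_\pi$, and $u_{i,b}$ depends only on $(w,x_i)$. So
\[
e_{(b,\pi)}(w)=\beta\,\E[u_{i,b}\,e_\pi\mid w]=\beta\big(e_\pi(w,b)-e_{(*,\pi)}(w)\big),
\]
which gives the other two equations. The right-hand side of Eq.~\eqref{eq:bessel} equals $e_{(*,\pi)}(w)^2+pqv^2$. The left-hand side equals $e_{(*,\pi)}(w)^2+\beta^2(p^2+q^2)v^2$. Finally, $\beta^2(p^2+q^2)\leq\beta^2\leq pq$.
\end{proof}

Eq.~\eqref{eq:bessel} says that this step does not increase the norm, so a quantum computer can carry it out. With $w,p,q$ as above, consider the orthonormal basis
\[
\ket{g_w}=\sqrt p\,\ket{1}+\sqrt q\,\ket{-1},\qquad
\ket{g_w^\perp}=\sqrt q\,\ket{1}-\sqrt p\,\ket{-1}
\]
of one qubit. Define a map $V_w$ into a register with the four basis states $\ket{*},\ket{1},\ket{-1},\ket{\mathrm{fail}}$ by
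\begin{align*}
V_w\ket{g_w}&=\ket{*},\\
V_w\ket{g_w^\perp}&=\beta\sqrt{\frac qp}\,\ket{1}-\beta\sqrt{\frac pq}\,\ket{-1}
+\sqrt{1-\frac{\beta^2(p^2+q^2)}{pq}}\;\ket{\mathrm{fail}}.
\end{align*}
The last square root is real by the final inequality in the proof above. The two images are orthonormal, so $V_w$ is an isometry. To apply it controlled on $w$, we compute $p$ with the predictor, add an ancilla qubit, apply a two-qubit unitary that depends on $p$, and uncompute~$p$.

Algorithm~\ref{alg:sample} applies these isometries from the last bit to the first. This order ensures that the control bits are still present when they are needed.

\begin{algorithm}[ht]
\caption{Sampling a base classifier}\label{alg:sample}
\begin{algorithmic}[1]
\Require One copy of $\ket{\D,f}$, a predictor for $\D$, and a circuit for $G(z,x,y)\in[-1,1]$.
\Ensure A pattern $\sigma$, or ``fail''.
\State Controlled on $(z,x,y)$, rotate a new qubit to $G(z,x,y)\ket0+\sqrt{1-G(z,x,y)^2}\,\ket1$.
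\State\label{st:post} Measure the new qubit, and measure the label qubit in the Hadamard basis. Unless the outcomes are $0$ and $+$, \textbf{return} ``fail''.
\For{$i=n,n-1,\ldots,1$}
\State Controlled on $w=(z,x_{<i})$, apply $V_w$ to the qubit that holds $x_i$.
\State Measure the output register of $V_w$ to obtain $\sigma_i$. If it is ``fail'', \textbf{return} ``fail''.
\EndFor
\State \textbf{return} $\sigma$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:sample}
Algorithm~\ref{alg:sample} runs in time polynomial in $P$ and the size of the circuit for $G$. It returns each pattern $\sigma$ with probability
\[
\tfrac12\,\E_{z\sim\mu}\big[e_\sigma(z)^2\big]\;\geq\;\tfrac12\av{Gh_\sigma}^2.
\]
\end{theorem}

\begin{proof}
We track the unnormalized state, whose squared norm is the probability of the outcomes seen so far. We claim that once Step~\ref{st:post} has succeeded and positions $i+1,\ldots,n$ have given the suffix $\pi$, the unmeasured registers are in the state
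\begin{equation}\label{eq:invariant}
\frac1{\sqrt2}\sum_{z,x_{\leq i}}\sqrt{\D(z,x_{\leq i})}\;e_\pi(z,x_{\leq i})\,\ket{z,x_{\leq i}}.
\end{equation}
Here $\D(z,x_{\leq i})$ is the marginal probability. For $i=n$ this holds because both labels have inner product $1/\sqrt2$ with $\ket+$.

Suppose it holds for some $i\geq1$. In the notation of Claim~\ref{cl:step}, the part of the state that starts with $\ket w$ is $\sqrt{\D(w)/2}\,\ket w$ tensored with
\[
\sqrt p\,e_\pi(w,1)\ket1+\sqrt q\,e_\pi(w,-1)\ket{-1}
=e_{(*,\pi)}(w)\ket{g_w}+\sqrt{pq}\,v\,\ket{g_w^\perp}.
\]
Apart from a multiple of $\ket{\mathrm{fail}}$, the image of this vector under $V_w$ is
\[
e_{(*,\pi)}(w)\ket*+\beta qv\ket1-\beta pv\ket{-1}
=\sum_{c\in\{-1,1,*\}}e_{(c,\pi)}(w)\ket c,
\]
by Eq.~\eqref{eq:step}. So outcome $c$ leaves the state of Eq.~\eqref{eq:invariant} for $i-1$ and the suffix $(c,\pi)$.

For $i=0$ the squared norm of Eq.~\eqref{eq:invariant} is $\frac12\E_\mu[e_\sigma^2]$. By Jensen's inequality this is at least $\frac12\E_\mu[e_\sigma]^2=\frac12\av{Gh_\sigma}^2$. The algorithm uses the circuit for $G$ twice and the predictor $2n$ times, which gives the time bound.
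\end{proof}

\subsection{The quantum learner}

We implement \textsc{Search}$(G)$ by running Algorithm~\ref{alg:sample} on $R$ copies of $\ket{\D,f}$. The list consists of the patterns returned, together with the all-$*$ pattern. By Theorem~\ref{th:sample}, a fixed pattern with $|\av{Gh_\sigma}|\geq\gamma$ is missed with probability at most $e^{-R\gamma^2/2}$.

Algorithm~\ref{alg:boost} has $T=O(1/\gamma^2)$ iterations. With $R=O(\log(T/\delta)/\gamma^2)$, each search fails with probability at most $\delta/(3T)$. Steps~\ref{st:stop} and~\ref{st:est} each achieve the same failure probability by measuring $O(\log(RT/\delta)/\gamma^2)$ fresh copies. The function $F$ is a sum of at most $T$ scaled base classifiers, so $F$ and $G$ have circuits of size polynomial in $P$ and $T$. A union bound and Claim~\ref{cl:boost} now prove our main result.

\begin{theorem}\label{th:main}
Let $\D$ be a $\beta$-source, let $f$ be an $s$-term DNF, and let $\gamma$ be as in Eq.~\eqref{eq:params}. There is a quantum algorithm that, given a predictor of size $P$ for $\D$ and
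\[
O\left(\frac{1}{\gamma^4}\log\frac1{\gamma\delta}\right)
=(s/\eps)^{O(\log(1/\beta)/\beta)}\log(1/\delta)
\]
copies of $\ket{\D,f}$, outputs with probability at least $1-\delta$ a classical circuit $h$ of error at most~$\eps$. Its running time is $\poly(P,1/\gamma,\log(1/\delta))$.
\end{theorem}

The number of examples does not depend on $n$ or on~$P$. Independence of $P$ will matter in Section~\ref{sec:unknown}, where more accurate predictors need larger circuits.

\subsection{Other kinds of access}

The same base classifiers can be searched classically if membership queries are available.

\begin{theorem}\label{th:mq}
In the setting of Theorem~\ref{th:main}, a classical algorithm with random examples from $\D$ and membership queries to $f$ achieves error $\eps$ with probability at least $1-\delta$. It uses $\poly(n,1/\gamma,\log(1/\delta))$ examples and queries, and time $\poly(P,1/\gamma,\log(1/\delta))$.
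\end{theorem}

\begin{proof}
Only \textsc{Search} has to be replaced. For a suffix $\pi$ on positions $i+1,\ldots,n$, let $Z(\pi)=\E[e_\pi^2]$. Averaging Eq.~\eqref{eq:bessel} over $w$ gives $\sum_c Z((c,\pi))\leq Z(\pi)$. This has two consequences. The values $Z(\pi)$ over all suffixes of one length sum to at most $\E[e^2]\leq1$. And if $|\av{Gh_\sigma}|\geq\gamma$, then every suffix $\pi$ of $\sigma$ has $Z(\pi)\geq Z(\sigma)\geq\gamma^2$.

To estimate $Z(\pi)$, draw an example $(z,x)$. Use the predictor to extend $(z,x_{\leq i})$ independently to a second point $(z,x')$, and query $f(x')$. The product $(eh_\pi)(z,x)\cdot(eh_\pi)(z,x')$ lies in $[-1,1]$ and has expectation $Z(\pi)$.

Start from the empty suffix. In each of $n$ stages, extend every surviving suffix in the three possible ways, estimate $Z$ within $\gamma^2/4$, and keep the extensions whose estimate is at least $\gamma^2/2$. If the estimates are correct, at most $4/\gamma^2$ suffixes survive each stage, so we may abort if more do. Every $\sigma$ with $|\av{Gh_\sigma}|\geq\gamma$ survives to the end. Return the survivors and the all-$*$ pattern. One search needs $O(n/\gamma^2)$ estimates, and Hoeffding's inequality with a union bound finishes the proof.
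\end{proof}

The quantum learner also works with two kinds of imperfect examples.

\begin{theorem}\label{th:variants}
Let $\D$ be a $\beta$-source with a given predictor of size $P$, where $\beta$ is a constant, and let $f$ be an $s$-term DNF.
\begin{enumerate}
\item[(a)] Suppose each example is $\ket{\D,\tilde f}$ for a fresh random function $\tilde f$, where $\Pr[\tilde f(x)\neq f(x)]=\eta$ for all $x$ and $\eta<1/2$ is known. Then error $\eps$ with respect to $f$ can be achieved with probability $1-\delta$ in time $\poly(P,s/\eps,1/(1-2\eta),\log(1/\delta))$.
\item[(b)] Suppose there is no side information, and the examples are $\ket{\D',f}$ for an unknown distribution $\D'$ with $\D'(x)\leq C\D(x)$ for all $x$, where $C\geq1$ is known. Then error $\eps$ under $\D'$ can be achieved with probability $1-\delta$ in time $\poly(P,s/\eps,C,\log(1/\delta))$.
\end{enumerate}
\end{theorem}

\begin{proof}
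(a) For any $G$ with range $[-1,1]$, let $G^\eta(z,x,y)=(1-\eta)G(z,x,y)-\eta G(z,x,-y)$. This also has range $[-1,1]$, and
\[
\E_{\tilde f}\big[G^\eta(z,x,\tilde f(x))\big]=(1-2\eta)\,G(z,x,f(x)).
\]
So all estimates in Algorithm~\ref{alg:boost} can be made from measured noisy examples. For \textsc{Search}$(G)$, run Algorithm~\ref{alg:sample} with $G^\eta$. Apply Theorem~\ref{th:sample} for each fixed $\tilde f$, and then Jensen's inequality over $\tilde f$. This shows that $\sigma$ is returned with probability at least $\frac12(1-2\eta)^2\av{Gh_\sigma}^2$.

(b) Let $\rho(x)=\sqrt{\D'(x)/(C\D(x))}\in[0,1]$, and redefine $\av{G}=\E_\D[\rho(x)G(x,f(x))]$. The given state is $\sqrt C\sum_x\sqrt{\D(x)}\rho(x)\ket{x,f(x)}$. The proof of Theorem~\ref{th:sample}, with $e(x)=\sqrt C\rho(x)G(x,f(x))$, shows that Algorithm~\ref{alg:sample} returns $\sigma$ with probability exactly $\frac C2\av{Gh_\sigma}^2$. This implements \textsc{Search}.

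It also provides the estimates. If $G\geq0$, then estimating the probability of the all-$*$ outcome within $\alpha^2/2$ determines $\av{G}$ within~$\alpha$. A general $G$ is the difference of its positive and negative parts.

Now run Algorithm~\ref{alg:boost} with $\eps/C$ in place of $\eps$. Claim~\ref{cl:weak} applies to the weight $\rho M$. The potential argument of Claim~\ref{cl:boost} only uses that $\av{\cdot}$ is linear and monotone with $\av1\leq1$. So the algorithm stops with $\av M\leq\eps/C$. The error under $\D'$ is then at most $\E_\D[C\rho^2M]\leq C\av M\leq\eps$.
\end{proof}

\section{Unknown distributions}\label{sec:unknown}

So far the predictor was given. Here we construct one from the examples.

\subsection{An approximate predictor suffices}

\begin{claim}\label{cl:robust}
Consider the learner of Theorem~\ref{th:main} or Theorem~\ref{th:mq} with parameters $\beta,s,\eps,\delta$, and let $N$ bound the number of examples it uses. Let $\D^*$ be any distribution on pairs $(z,x)$, with next-bit probabilities $p_i^*$. Suppose the learner gets examples from $\D^*$, and a circuit for probabilities $p_i\in[\beta,1-\beta]$ such that
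\[
\Delta:=\sum_{i=1}^n\E_{\D^*}\big|p_i(1\mid z,x_{<i})-p_i^*(1\mid z,x_{<i})\big|
\leq\min\left\{\eps,\frac{\delta^2}{2N}\right\}.
\]
Then with probability at least $1-2\delta$ its hypothesis has error at most $2\eps$ under $\D^*$.
\end{claim}

\begin{proof}
Let $\D$ be the $\beta$-source with next-bit probabilities $p_i$ and the same distribution of $z$ as $\D^*$. Couple $\D$ and $\D^*$ bit by bit. The probability that they first differ at position $i$ is at most the $i$th summand of $\Delta$. So their total variation distance is at most~$\Delta$.

The inner product of $\ket{\D,f}$ and $\ket{\D^*,f}$ is $\sum\sqrt{\D\D^*}\geq\sum\min\{\D,\D^*\}\geq1-\Delta$. Hence $N$ copies of these states have trace distance at most $\sqrt{1-(1-\Delta)^{2N}}\leq\sqrt{2N\Delta}\leq\delta$. The same bound holds for classical examples, since these result from measuring the states. Therefore the hypothesis has error at most $\eps$ under $\D$ with probability at least $1-2\delta$. In that case its error under $\D^*$ is at most $\eps+\Delta$.
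\end{proof}

Thus learning DNF under a Santha--Vazirani source reduces to next-bit prediction on unlabeled data. Bayesian networks are a first example.

\begin{theorem}\label{th:bn}
Fix constants $d$ and $\beta$. Let $\D^*$ be an unknown $\beta$-source without side information, in which each next-bit probability depends on an unknown set of at most $d$ earlier bits. Then $s$-term DNF can be learned under $\D^*$ to error $\eps$, with probability $1-\delta$, in time $\poly(n,s,1/\eps,1/\delta)$. The learner needs either quantum examples, or random examples and membership queries.
\end{theorem}

\begin{proof}
By decreasing $\beta$ we may assume that it is a power of two. Let $\xi\leq\beta$ be another power of two. For each $i$, consider the functions $g$ of at most $d$ earlier bits whose values are multiples of $\xi$ in $[\beta,1-\beta]$. There are $\poly(n/\xi)$ of them, and one is pointwise within $\xi$ of $p_i^*(1\mid\cdot)$. The loss $\E[(g-\one[x_i=1])^2]$ equals $\E[(g-p_i^*(1\mid\cdot))^2]$ plus a quantity independent of~$g$. Estimate all these losses within $\xi^2$ and choose the best $g$. Then $\E[(g-p_i^*(1\mid\cdot))^2]\leq3\xi^2$, so the resulting predictor has $\Delta\leq2n\xi$. An inverse-polynomial $\xi$ meets the condition of Claim~\ref{cl:robust} for the parameters $\eps/2$ and $\delta/3$. We allow probability $\delta/3$ for the loss estimates to fail.
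\end{proof}

\subsection{Markov random fields}

A Markov random field $\M$ of constant width is a Santha--Vazirani source, and Theorem~\ref{th:km} learns its coefficients. This is not yet enough. Its next-bit probabilities are ratios of partition functions, which we cannot approximate efficiently at low temperature. We get around this with side information.

Let $\Lambda\geq1$ be an upper bound on the width, and set
\begin{equation}\label{eq:field}
H=\Lambda+\tfrac12\ln(8r\Lambda),\qquad
\beta_0=\frac{1}{1+e^{2(H+\Lambda)}}.
\end{equation}
Let $\nu\in\pmo^n$ have independent entries with $\Pr[\nu_i=a]=e^{Ha}/(2\cosh H)$. Let $\M^+$ be the distribution of $(z,x)$, where $x\sim\M$ and $z=x\odot\nu$ is the entrywise product. So $z$ is a noisy copy of~$x$. There is enough noise to leave each bit of $x$ uncertain, but little enough that the bits of $x$ interact only weakly once $z$ is known.

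\begin{claim}\label{cl:copy}
Let $\M$ have constant order $r$ and width at most a constant $\Lambda\geq1$. Then $\M^+$ is a $\beta_0$-source. Given the coefficients of $\M$, each next-bit probability of $\M^+$ can be estimated within $\xi$, except with probability $\delta$, in time $\poly(n,1/\xi,\log(1/\delta))$.
\end{claim}

\begin{proof}
Given $z$, the probability of $x$ is proportional to $\exp(\psi(x)+H\sum_jz_jx_j)$. Write $\psi_j(x)=\sum_{A\ni j}\theta_A\prod_{l\in A\setminus\{j\}}x_l$, so that $|\psi_j(x)|\leq\Lambda$. Then
\begin{equation}\label{eq:site}
\Pr\big[x_j=1\mid z,(x_l)_{l\neq j}\big]=\tfrac12\big(1+\tanh(\psi_j(x)+Hz_j)\big).
\end{equation}
This lies in $[\beta_0,1-\beta_0]$. Next-bit probabilities are averages of such numbers, so $\M^+$ is a $\beta_0$-source.

Now fix $z$ and $x_{<i}$. We sample the remaining $n'=n-i+1$ bits by Glauber dynamics: repeatedly choose one of them uniformly and resample it according to Eq.~\eqref{eq:site}. The stationary distribution is the desired conditional distribution.

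For fixed $z_j$, the argument of $\tanh$ stays in an interval whose points all have absolute value at least $H-\Lambda$. On that interval the derivative of $\frac12\tanh$ is at most $2e^{-2(H-\Lambda)}=1/(4r\Lambda)$. Flipping a bit $x_l$ changes $\psi_j$ by at most $2\sum_{A\ni j,l}|\theta_A|$. Summed over $j\neq l$, it therefore changes the probabilities in Eq.~\eqref{eq:site} by at most
\[
\frac{1}{4r\Lambda}\sum_{j\neq l}2\sum_{A\ni j,l}|\theta_A|
\leq\frac{2(r-1)\Lambda}{4r\Lambda}\leq\frac12.
\]
Take two states that differ only at position $l$, update the same random position in both, and couple the new values optimally. Their expected Hamming distance becomes at most $1-1/n'+1/(2n')\leq1-1/(2n)$. By path coupling~\cite{BD97}, after $t$ steps the chain is within total variation distance $n(1-1/(2n))^t$ of its stationary distribution. So $O(n\log(n/\xi))$ steps bring it within $\xi/2$. The fraction of $O(\log(1/\delta)/\xi^2)$ independent runs that end with $x_i=1$ is the required estimate.
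\end{proof}

The learner can add the side information without destroying the superposition. It prepares the product state $\sum_\nu\sqrt{\Pr[\nu]}\ket\nu$ next to a quantum example, and multiplies $x$ into it with $n$ CNOT gates. The result is
\begin{equation}\label{eq:augment}
\sum_{x,\nu}\sqrt{\M(x)\Pr[\nu]}\;\ket{x\odot\nu,\,x,\,f(x)}=\ket{\M^+,f}.
\end{equation}
The distribution of $z$ may still be intractable, but Theorem~\ref{th:main} asks nothing of it.

\begin{theorem}\label{th:mrf}
Fix constants $r$ and $\lambda$. Let $\M$ be an unknown Markov random field of order $r$ and width at most $\lambda$, and let $f$ be an $s$-term DNF. There is a quantum algorithm that, given copies of $\ket{\M,f}$, runs in time $\poly(n,s,1/\eps,1/\delta)$ and outputs with probability at least $1-\delta$ a classical circuit $h$ with
\[
\Pr_{x\sim\M}[h(x)\neq f(x)]\leq\eps.
\]
The same holds for a classical algorithm with random examples and membership queries.
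\end{theorem}

\begin{proof}
Put $\Lambda=\lambda+1$, define $H$ and $\beta_0$ by Eq.~\eqref{eq:field}, and let $\beta$ be the largest power of two that is at most $\beta_0$. Let $\eps'=\eps\delta/10$ and $\delta'=\delta/5$. Let $N$ be the number of examples used in Theorem~\ref{th:main} or Theorem~\ref{th:mq} with parameters $\beta,s,\eps',\delta'$. Set
\[
\xi=\min\left\{n^{-r},\ \frac{\eps'}{4n},\ \frac{\delta'^2}{8nN}\right\},
\]
which is inverse-polynomial. The algorithm has four steps.

\begin{enumerate}
\item \emph{Learn the field.} Apply Theorem~\ref{th:km} to measured examples, with accuracy $\xi$ and failure probability $\delta'$. This gives $\widehat\M\propto e^{\widehat\psi}$. The function $\widehat\psi-\psi$ is pointwise within $\xi$ of a constant, so each of its non-constant Fourier coefficients is at most $\xi$ in absolute value. Hence $\widehat\M$ has width at most $\lambda+n^r\xi\leq\Lambda$. Also, $\widehat\M^+$ and $\M^+$ agree pointwise within a factor $e^\xi$. So their next-bit probabilities differ by at most $e^{2\xi}-1\leq3\xi$.

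\item \emph{Build a predictor.} Take the estimator of Claim~\ref{cl:copy} for $\widehat\M^+$, with accuracy $\xi$ and failure probability $\delta'/(n4^n)$. Choose its random bits once and hard-wire them. There are at most $n4^n$ inputs $(i,z,x_{<i})$, so except with probability $\delta'$ the resulting circuit is accurate on all of them. Clip its output to $[\beta,1-\beta]$, which does not increase the error. The circuit has polynomial size, and it is everywhere within $4\xi$ of the next-bit probabilities of $\M^+$.

\item \emph{Boost.} Turn fresh examples into examples from $\M^+$, by Eq.~\eqref{eq:augment} or its classical counterpart. Run the learner with this predictor and parameters $\beta,s,\eps',\delta'$. We have $\Delta\leq4n\xi\leq\min\{\eps',\delta'^2/(2N)\}$. By Claim~\ref{cl:robust}, except with probability $2\delta'$ we obtain a circuit $h^+(z,x)$ with error at most $2\eps'$ under $\M^+$.

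\item \emph{Remove the side information.} Draw a single $\nu$, and output the circuit $h(x)=h^+(x\odot\nu,x)$. Its expected error under $\M$, over the choice of $\nu$, is at most $2\eps'=\eps\delta'$. By Markov's inequality the error exceeds $\eps$ with probability at most $\delta'$.
\end{enumerate}
The failure probabilities add up to $5\delta'=\delta$, and each step takes polynomial time.
\end{proof}

\section{Future work}

Several restrictions remain, and we do not know which of them are necessary.
\begin{itemize}
\item For a general Santha--Vazirani source we need a predictor, both to find the hypothesis and to evaluate it. Can one do without it? An appealing special case is an arbitrary distribution whose bits are flipped independently with a fixed constant probability. Theorem~\ref{th:main} handles this when the unperturbed point is supplied as side information. The case where it is hidden is open.
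\item Our exponent grows like $\log(1/\beta)/\beta$, and hence exponentially in the width of a Markov random field. How far can it be reduced?
\item Can Theorem~\ref{th:mrf} be extended to hard constraints, as in the hard-core model, or to spin glasses of unbounded width such as the Sherrington--Kirkpatrick model?
\item Claim~\ref{cl:weak} uses that the label equals 1 on all of a term. So it does not cover majorities of terms, or agnostic learning of decision trees, although both are tractable with queries under the uniform distribution. Do these problems become hard for correlated data?
\end{itemize}

\end{document}
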